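# Exact and Quantitative Completeness of Guaranteed Bounds in Universal Probabilistic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval traces give guaranteed lower and upper bounds on the posterior of a recursive, higher-order probabilistic program. Beutner, Ong and Zaiser proved that these bounds can be made arbitrarily tight for almost surely terminating programs, provided the primitives are sufficiently regular and no sample enters a guard, a score or the result twice. We determine the best attainable bounds for *every* program with Borel primitives, and deduce a necessary and sufficient condition for completeness that strictly extends their theorem. For analytic primitives, one extra rule removes every restriction on the use of samples. Given a moment bound on the weight, finding tight bounds for programs over the standard numerical functions is then equivalent to testing constants for zero. Finally, we bound the number of interval traces needed. For a broad class of programs with exponential tails, $\exp(O(\log^2(1/\epsilon)))$ traces give accuracy $\epsilon$, and no splitting strategy does better in general.

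## 1 Introduction

A probabilistic program describes a Bayesian model by drawing random values and weighting its own executions. With recursion, the number of random values need not be bounded. Closed forms for the posterior are then rare, and the output of a sampler is hard to validate.

Beutner, Ong and Zaiser [3] address this by running the program on *interval traces*, which replace each random value by an interval. Summing over a set of such traces gives bounds that are certain to contain the program's denotation. Whether the bounds can be made tight is a delicate matter, as a variation on their pedestrian model shows.

**Example 1.1 (Fixed stride).** A pedestrian has an unknown but fixed stride length and steps in random directions until reaching home. We observe the distance walked and ask for the stride.

```
let stride = sample in
let start  = ★ in
letrec walk x = if x ≤ 0 then 0 else
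    stride + walk ((x + stride) ⊕ (x − stride)) in
observe (walk start) from Normal(1.1, 0.1);
stride
```

Here $\oplus$ is a fair choice. Let $P_{\rm free}$ be the program with `3 × sample` in place of ★, and $P_{\rm tied}$ the one with `stride`. Both terminate almost surely, because the simple random walk is recurrent.

We will see that interval traces give arbitrarily tight bounds for $P_{\rm free}$, whereas the best bounds for $P_{\rm tied}$ are $0$ and $\infty$.

### 1.1 Completeness of Guaranteed Bounds

The completeness theorem of [3, Theorem 4.3] applies to neither program, since both use the stride repeatedly within one guard. This is typical of models that draw a parameter once and use it throughout a loop.

Where that theorem applies, it provides a countable set of traces for each query interval. It does not say how to find the set or how many traces a given accuracy requires. We therefore ask for which programs tight bounds exist, how to obtain them when they are missing, and what they cost.

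### 1.2 Contributions

We first define a *germ semantics*, which executes a program on intervals of infinitesimal width (Section 3). The optimal lower and upper bounds are integrals of this semantics, with no hypothesis on the program (Theorem 4.1). This gives an exact criterion for completeness (Theorem 4.2), of which the theorem of [3] is a special case. When the normalising constant is finite, we also strengthen its conclusion: a single set of traces serves all query intervals (Theorem 4.3).

Next we add one rule, which replaces an expression by its value when it is constant on the current box. The resulting semantics is complete for all almost surely terminating analytic programs (Theorem 5.1). Given a bound on some moment of order greater than one of the weight, a finite set of traces can be computed from a zero test for constants. Neither the test nor the moment bound can be dispensed with (Theorem 5.3).

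Finally, we prove an explicit bound on the number of traces, uniform over all programs with a given set of semialgebraic or Pfaffian primitives (Theorem 6.1). For the pedestrian of [3], in the unmodified semantics, it is $\exp(O(\log^2(1/\epsilon)))$. A simple recursive program requires $\exp(\Omega(\log^2(1/\epsilon)))$ traces (Theorem 6.4). This limits what the better splitting techniques asked for in [3, Section 7.5] can achieve with interval traces.

### 1.3 Scope and Limitations

The results are theoretical, and we report no implementation. Section 4 applies to the semantics of [3] as it stands. Section 5 extends that semantics, which $P_{\rm tied}$ shows to be unavoidable. The upper bound of Section 6 counts traces rather than running time, and evaluates expressions by their exact ranges. This agrees with [3] when primitives are continuous and samples are not repeated within an expression. If a single expression involves unboundedly many transcendental operations, our exponent weakens from $\log^2$ to $\log^3$, and we do not know whether this loss is necessary.

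## 2 Background

### 2.1 Programs and Runs

We use Statistical PCF as in [3]. It is a simply typed call-by-value language with recursion, real literals and Borel primitives $f:\mathbb R^l\to\mathbb R$. The conditional $\mathsf{if}(M,N,N')$ chooses $N$ when $M\le0$, and $\mathsf{sample}$ is uniform on $[0,1]$. The term $\mathsf{score}(M)$ multiplies the weight by the value of $M$ and returns that value; it is stuck if the value is negative. An observation is a score by a density. A *program* $P$ is a closed term of real type.

Let $\Omega=[0,1]^{\mathbb N}$ with the product measure $\mu$. Each $\omega\in\Omega$ supplies the samples for one *run*. A terminating run consumes a finite prefix $s$ of $\omega$ and has a value $\mathsf{val}(\omega)$ and a weight $\mathsf{wt}(\omega)$. Other runs have weight $0$. With square brackets for indicators, the denotation and normalising constant are
$$[\![P]\!](U)=\int\mathsf{wt}\cdot[\mathsf{val}\in U]\,d\mu,\qquad Z=[\![P]\!](\mathbb R).$$
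When $0<Z<\infty$, bounds on these two numbers give bounds on the posterior $[\![P]\!](U)/Z$. We call $P$ *almost surely terminating* (AST) if almost every run terminates. Throughout, $U$ is a nonempty Borel set and $0\cdot\infty=0$.

### 2.2 Symbolic Paths

An *expression* is built from sample variables $\alpha_i$, literals and primitives. Symbolic execution [15; 3, Appendix B] enumerates countably many *paths* $\Psi=(V,n,\Delta,\Xi)$. Here $V$ is the result, $n$ is the number of samples, and $\Xi$ lists the scored expressions, with repetitions. The finite set $\Delta$ contains a constraint $C\le0$ or $C>0$ for each guard $C$, and $W\ge0$ for each $W\in\Xi$. We call the result, guards and scores the *principal expressions* of $\Psi$.

A run terminates exactly when, for some path, its prefix $s\in[0,1]^n$ satisfies $\Delta$. That path is unique, and $\mathsf{val}=V(s)$ and $\mathsf{wt}=\prod_{W\in\Xi}W(s)$.

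### 2.3 Interval Traces and Enclosures

Intervals are closed and nonempty, and may be unbounded. An *interval trace* of length $n$ is a box $t\subseteq[0,1]^n$. Its *cover* is the set of $\omega$ with a prefix in $t$. Two traces are *compatible* if, in some common coordinate, one side ends at or before the start of the other. Their covers then meet in a null set. A countable set of traces is *compatible* if its members are pairwise compatible, and *exhaustive* if their covers contain almost every run.

An **enclosure** assigns to each expression $C$ and box $t$ an interval $C[t]$ containing the image $C(t)$, such that $t'\subseteq t$ implies $C[t']\subseteq C[t]$. There are two basic examples.

- The **natural enclosure** $C^{\mathbb I}(t)$ evaluates $C$ in interval arithmetic. Each $f$ is replaced by the function $f^{\mathbb I}$ that maps a box to the smallest interval containing its image.
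- The **range enclosure** is the smallest interval containing $C(t)$.

Fix an enclosure. A trace $t$ of length $n$ is **accepted** if there is a path with $n$ samples such that each constraint $C\bowtie0$ holds for all numbers in $C[t]$. In that case $\mathsf{val}[t]=V[t]$, and $\mathsf{wt}[t]$ is the interval product of the $W[t]$. Otherwise $\mathsf{val}[t]=\mathbb R$ and $\mathsf{wt}[t]=[0,\infty)$. With the natural enclosure this is the interval reduction of [3], which takes the same steps as symbolic execution but performs the arithmetic immediately.

Define
$$\ell_U(t)=\min\mathsf{wt}[t]\cdot\big[\mathsf{val}[t]\subseteq U\big],\qquad u_U(t)=\sup\mathsf{wt}[t]\cdot\big[\mathsf{val}[t]\cap U\ne\emptyset\big],$$
$$\mathsf{lowerBd}^{\mathcal T}(U)=\sum_{t\in\mathcal T}\operatorname{vol}(t)\,\ell_U(t),\qquad \mathsf{upperBd}^{\mathcal T}(U)=\sum_{t\in\mathcal T}\operatorname{vol}(t)\,u_U(t).$$
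For every $\omega$ in the cover of $t$,
$$\ell_U(t)\le\mathsf{wt}(\omega)\,[\mathsf{val}(\omega)\in U]\le u_U(t).\tag{1}$$
Integration gives soundness: the lower bound is valid for compatible $\mathcal T$, and the upper bound for exhaustive $\mathcal T$. A case distinction also gives
$$u_U(t)-\ell_U(t)\le\operatorname{width}(\mathsf{wt}[t])+\min\mathsf{wt}[t]\cdot\big[\mathsf{val}[t]\text{ meets both }U\text{ and }\mathbb R\setminus U\big].\tag{2}$$

### 2.4 Completeness

We call $P$ **complete at $U$** if for every $\epsilon>0$ some compatible and exhaustive $\mathcal T$ satisfies
$$\mathsf{upperBd}^{\mathcal T}(U)-\epsilon\le[\![P]\!](U)\le\mathsf{lowerBd}^{\mathcal T}(U)+\epsilon.$$
It is **uniformly complete** if, for every $\epsilon$, one such $\mathcal T$ works for all intervals $U$.

Theorem 4.3 of [3] states that an AST program is complete at every interval, for the natural enclosure, under two assumptions.

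*Assumption 1.* No principal expression contains a sample variable twice.

*Assumption 2.* The primitives belong to a class that contains the constants and is closed under composition. Each member $f$ is *boxwise continuous*: its domain is a countable union of almost disjoint boxes, and its restriction to each is continuous. Each member is also *interval separable*: the preimage of an interval is the union of countably many boxes and a null set.

## 3 Germ Semantics

On small intervals around a point, both $x-x$ and $0\times x$ evaluate to intervals that shrink to $\{0\}$. Only the second ever passes the test "$\le0$". A description of the limit must therefore retain more than the intersection.

### 3.1 Germ Arithmetic

Consider decreasing sequences of intervals with nonempty intersection. Two are equivalent if each member of either contains a member of the other. A **germ** is an equivalence class.

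A germ is determined by the intersection $[a,b]$, called its *core*, and two bits. It *leaks left* if all lower endpoints are strictly below $a$, and *leaks right* if all upper endpoints are strictly above $b$. It is **thin** if its core is a point, and **exact** if it is thin and does not leak. A germ *lies in* $U$ if some member of the sequence is contained in $U$. It *meets* $U$ if every member does.

A primitive $f$ acts on germs by applying $f^{\mathbb I}$ termwise. This is well defined because $f^{\mathbb I}$ is monotone. For continuous primitives the action has a local description.

**Lemma 3.1.** *Let $\gamma_1,\dots,\gamma_l$ be thin germs with cores $v_1,\dots,v_l$, and let $f$ be continuous at $v=(v_1,\dots,v_l)$. Let $K_i$ consist of $v_i$ and the half-line on each side where $\gamma_i$ leaks. Then $f(\gamma_1,\dots,\gamma_l)$ is thin with core $f(v)$. It leaks right exactly when $v$ is not a local maximum of $f$ on $K=\prod_iK_i$, and leaks left exactly when $v$ is not a local minimum there.*

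*Proof.* After finitely many terms, the products of the representing intervals are subsets of $K$ that form a neighbourhood base of $v$ in $K$. The infimum and supremum of $f$ on them tend to $f(v)$ by continuity. The supremum eventually equals $f(v)$ exactly when $v$ is a local maximum on $K$. The infimum is symmetric. ∎

For instance, if $x$ leaks on both sides, then so does $x-x$, whereas $0\times x$ is exact and $-|x-x|$ leaks only left.

### 3.2 Germs of a Run

From now on we discard the null set of $\omega$ that have a dyadic rational coordinate. A *cube of level $k$* is a closed dyadic cube of side $2^{-k}$ in some $[0,1]^n$. If the run $\omega$ terminates after consuming $s$, let $Q_k(\omega)$ be the cube of level $k$ that contains $s$. The point $s$ lies in its interior.

The germ of an expression $C$ on this run is the class of $(C[Q_k(\omega)])_k$. For the natural enclosure, induction on $C$ shows that it is obtained by a single evaluation in germ arithmetic. Literals are exact, and $\alpha_i$ has core $s_i$ and leaks on both sides.

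The run is **resolved** if it terminates and, for each constraint $C\bowtie0$ of its path, the germ of $C$ lies in $\{x:x\bowtie0\}$. Its *value germ* $\gamma$ is then the germ of $V$, and its *weight germ* is the product of the germs of the scores. If the weight germ has core $[w_-,w_+]$, put
$$\ell_U(\omega)=w_-\,[\gamma\text{ lies in }U],\qquad u_U(\omega)=w_+\,[\gamma\text{ meets }U].$$
For unresolved runs put $\ell_U(\omega)=0$ and $u_U(\omega)=\infty$.

**Lemma 3.2.** *A terminating run is resolved exactly when $Q_k(\omega)$ is accepted for all large $k$. For every terminating run, $\ell_U(Q_k(\omega))\uparrow\ell_U(\omega)$ and $u_U(Q_k(\omega))\downarrow u_U(\omega)$.*

*Proof.* A cube containing $s$ can only be accepted along the path of $s$. That path has finitely many constraints, so monotonicity of the enclosure gives the first claim. For a resolved run, the endpoints of $\mathsf{wt}[Q_k]$ converge monotonically to $w_-$ and $w_+$. The two indicators are monotone and eventually equal those of $\gamma$. For an unresolved run, the sequences are constantly $0$ and $\infty$. ∎

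In particular $\ell_U$ and $u_U$ are measurable on $\Omega$, and (1) gives $\ell_U\le\mathsf{wt}\cdot[\mathsf{val}\in U]\le u_U$. The next lemma turns pointwise information into a set of traces.

**Lemma 3.3.** *The maximal members of any family of accepted cubes form a compatible set that covers the same runs.*

*Proof.* A cube is contained in only finitely many cubes of the same length, so each member lies in a maximal one. Cubes of equal length are nested or compatible. If two accepted cubes of different lengths were not compatible, their covers would meet, and one run would follow two paths. ∎

## 4 Optimal Bounds and Completeness

### 4.1 Optimal Bounds

**Theorem 4.1 (Optimal bounds).** *For every program, every enclosure and every $U$,*
$$\sup_{\mathcal T\text{ compatible}}\mathsf{lowerBd}^{\mathcal T}(U)=\int\ell_U\,d\mu,\qquad\inf_{\mathcal T\text{ exhaustive}}\mathsf{upperBd}^{\mathcal T}(U)=\int u_U\,d\mu.$$

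*Proof.* Fix a countable $\mathcal T$. Almost no $\omega$ has a coordinate equal to an endpoint occurring in $\mathcal T$. If any other $\omega$ is covered by an accepted $t\in\mathcal T$, then $Q_k(\omega)\subseteq t$ for large $k$. Hence $\ell_U(t)\le\ell_U(\omega)$ and $u_U(\omega)\le u_U(t)$. These inequalities are trivial if $t$ is not accepted. Integrating shows that no compatible set exceeds $\int\ell_U$ and no exhaustive set falls below $\int u_U$.

The accepted cubes of level $k$ form a compatible set by Lemma 3.3. Its lower bound is the integral of $\ell_U(Q_k(\omega))$ over the terminating runs. This tends to $\int\ell_U$ by monotone convergence.

For the upper bound, assume $\int u_U<\infty$, so that almost every run is resolved. Fix $\epsilon>0$, and call an accepted cube $Q$ *good* if
$$\operatorname{vol}(Q)\,u_U(Q)\le\int_{\operatorname{cover}(Q)}(u_U+\epsilon)\,d\mu.$$
On the cover of an accepted cube of length $n$, the function $u_U$ depends only on the first $n$ coordinates. By the Lebesgue differentiation theorem, its mean over the cover of $Q_k(\omega)$ tends to $u_U(\omega)$ for almost every $\omega$. By Lemma 3.2, $u_U(Q_k(\omega))$ has the same finite limit. Thus the good cubes cover almost every run. The maximal ones form a compatible and exhaustive set whose upper bound is at most $\int u_U+\epsilon$. ∎

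### 4.2 The Completeness Criterion

**Theorem 4.2 (Exact completeness).** *For any enclosure, if $\ell_U=u_U$ almost everywhere, then $P$ is complete at $U$. The converse holds whenever $[\![P]\!](U)<\infty$.*

*Proof.* Since $\ell_U\le\mathsf{wt}<\infty$, the hypothesis and Lemma 3.2 show that the accepted cubes with $u_U(Q)\le\ell_U(Q)+\epsilon$ cover almost every run. The maximal ones form a compatible and exhaustive $\mathcal T$ with $\mathsf{upperBd}^{\mathcal T}(U)\le\mathsf{lowerBd}^{\mathcal T}(U)+\epsilon$. Soundness now gives completeness.

Conversely, completeness and Theorem 4.1 give $\int\ell_U=[\![P]\!](U)=\int u_U$. If this number is finite, then $\ell_U\le u_U$ forces equality almost everywhere. ∎

To treat all queries together, let $X$ be the set of resolved runs with an exact value germ, and put
$$\nu(A)=\int_{\Omega\setminus X}\mathsf{wt}\cdot[\mathsf{val}\in A]\,d\mu.$$

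**Theorem 4.3 (Uniform completeness).** *If $Z<\infty$, the following are equivalent for any enclosure.*

1. *$P$ is complete at every interval.*
2. *$P$ is uniformly complete.*
3. *The measure $\nu$ has no atoms, and almost every run is resolved, has a thin weight germ, and has a thin value germ if its weight is positive.*

*Proof sketch.* Each clause of (3) is detected by a particular query. Conversely, (3) allows cubes with narrow value and weight intervals. The remaining error lies near the endpoints of the query, where $\nu$ is uniformly small. Appendix A.1 gives the full proof. ∎

### 4.3 Consequences for Interval Arithmetic

For continuous primitives, the criterion says that only exact ties can obstruct completeness, and identifies the ties that do.

**Corollary 4.4.** *Suppose the primitives are continuous and $[\![P]\!]([a,b])<\infty$. Then $P$ is complete at $[a,b]$ for the natural enclosure if and only if it is AST and, almost surely:*

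1. *no guard with value $0$ leaks right;*
2. *no score with value $0$ leaks left;*
3. *when the weight is positive, a result equal to $a$ does not leak left, and a result equal to $b$ does not leak right.*

*Proof.* All germs are thin by Lemma 3.1. A terminating run is therefore resolved exactly when (1) and (2) hold. For a resolved run, $\ell_{[a,b]}=u_{[a,b]}$ is equivalent to (3). Apply Theorem 4.2. ∎

**Example 4.5.** In $P_{\rm free}$, every guard is a nonconstant affine function of the samples, the score is positive, and the result is $\alpha_1$. Ties have probability zero, so $P_{\rm free}$ is complete at every interval, and hence uniformly complete.

In $P_{\rm tied}$, the last guard almost surely has the form $C-\alpha_1$ and value $0$. It leaks right because $\alpha_1$ leaks left. Almost no run is resolved, so the optimal bounds are $0$ and $\infty$.

**Corollary 4.6.** *An AST program satisfying Assumptions 1 and 2 has $\ell_I=u_I$ almost everywhere, for the natural enclosure and every interval $I$. It is therefore complete at every interval, and uniformly complete if $Z<\infty$.*

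The proof is in Appendix A.2. Together with $P_{\rm free}$, this shows that Theorem 4.2 strictly extends the completeness theorem of [3].

## 5 Completeness for All Analytic Programs

### 5.1 Folding Constant Expressions

Suppose each primitive $f$ comes with an open set $D_f$ on which it is real analytic. We call $P$ **analytic** if almost every terminating run applies each $f$ only at points of $D_f$. For example, it does not divide by zero. Piecewise functions such as $|x|$, $\max$ and rounding remain available, as they can be programmed with conditionals and recursion.

Let $\operatorname{dom}C\subseteq\mathbb R^n$ be the set of points at which evaluation of $C$ applies each $f$ inside $D_f$. By induction it is open, and $C$ is analytic on it. A box $t$ is *safe* for $C$ if the computation of $C^{\mathbb I}(t)$ applies each $f^{\mathbb I}$ to a box inside $D_f$. This implies $t\subseteq\operatorname{dom}C$.

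The **folded enclosure** is
$$C[t]=\begin{cases}[c,c]&\text{if }t\text{ is safe for }C\text{ and }C\equiv c\text{ on }t,\\ C^{\mathbb I}(t)&\text{otherwise.}\end{cases}$$
Safety and constancy pass to smaller boxes, so this is an enclosure. It is always at least as precise as the natural one.

**Theorem 5.1 (Completeness with folding).** *Let $P$ be analytic, and let $U$ have a Lebesgue-null boundary. For the folded enclosure:*

1. *the supremum of the lower bounds is $[\![P]\!](U)$, whether or not $P$ is AST;*
2. *if $P$ is AST, it is complete at $U$;*
3. *if $Z<\infty$, then $P$ is uniformly complete if and only if it is AST.*

*Proof.* Put $N=\{0\}\cup\partial U$. Consider a connected component of $\operatorname{dom}C$ on which an expression $C$ is not constant. Some partial derivative of $C$ is a nonzero analytic function there, so it vanishes only on a null set. Near every other point, $C$ is a coordinate of a local diffeomorphism. Hence $C^{-1}(N)$ is null in this component.

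There are countably many paths and components. Thus, on almost every terminating run, each principal expression $C$ has $s\in\operatorname{dom}C$, and
$$C(s)\notin N\quad\text{or}\quad C\text{ is constant near }s.\tag{3}$$
By Lemma 3.1, the natural germs of all subexpressions of $C$ are thin. As the sets $D_f$ are open, $Q_k(\omega)$ is safe for large $k$. The folded germ of $C$ is therefore thin, and it is exact in the second case of (3).

It follows that the run is resolved and has a thin weight germ. Its value germ is exact or has its core outside $\partial U$. In either case it lies in $U$ if it meets $U$. So $\ell_U=u_U$ on almost every terminating run. Claims (1), (2) and (3) follow from Theorems 4.1, 4.2 and 4.3 respectively. ∎

In particular, folding makes $P_{\rm tied}$ uniformly complete.

### 5.2 Deciding Constancy

In the rest of this section literals are rational. A finite set $\mathcal F$ of primitives containing $+$ and $\times$ is **effective** if each $f\in\mathcal F$ satisfies two conditions.

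- The set $D_f$ is a computably enumerable union of open rational boxes, and $f$ is analytic and computable on it, in the sense of [20].
- There are expressions $g_1=f(x),g_2,\dots,g_e$ over $\mathcal F$, with domains containing $D_f$, whose partial derivatives on $D_f$ are rational polynomials in $x,g_1,\dots,g_e$.

The arithmetic operations, square root, $\exp$, $\log$, $\sin$, $\cos$, and the normal density, distribution function and quantile together form an effective set. For instance, if $q$ is the quantile and $\varphi$ the density, then $g=1/\varphi(q)$ satisfies $q'=g$ and $g'=qg^2$.

The **zero problem** of $\mathcal F$ asks whether an expression without variables, all of whose applications lie within the domains, has value $0$. Exact execution of programs without samples already requires solving it. It is decidable for arithmetic and square roots. It remains decidable with $\exp$ and $\log$ if Schanuel's conjecture holds [14].

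**Lemma 5.2.** *For effective $\mathcal F$, constancy of an expression on a safe cube is decidable with an oracle for the zero problem.*

This is an instance of a known technique for functions defined by differential equations [18]. Appendix B.1 contains a proof.

### 5.3 Finite Sets of Traces

Suppose $\|\mathsf{wt}\|_{L^p(\mu)}\le M$ for some $p>1$. Let $\mathcal T$ be a finite compatible set of accepted traces, and let $\rho=1-\sum_{t\in\mathcal T}\operatorname{vol}(t)$. Applying (1) to the covered runs and Hölder's inequality to the others gives
$$\mathsf{lowerBd}^{\mathcal T}(I)\le[\![P]\!](I)\le\mathsf{upperBd}^{\mathcal T}(I)+M\rho^{1-1/p}.\tag{4}$$

**Theorem 5.3 (Effective completeness).** *Let $\mathcal F$ be effective. Consider inputs consisting of an analytic AST program over $\mathcal F$, rationals $p>1$ and $M\ge\|\mathsf{wt}\|_p$, an interval $I$ with rational or infinite endpoints, and a rational $\epsilon>0$.*

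1. *With an oracle for the zero problem, one can compute a finite compatible set of cubes, accepted under folding, for which the two bounds in (4) differ by less than $\epsilon$.*
2. *Any procedure that approximates $[\![P]\!](I)$ within $\epsilon$ on all such inputs decides the zero problem.*
3. *No algorithm does so if $p=1$ is allowed, even for $\mathcal F=\{+,\times\}$.*

*Proof sketch.* Lemma 5.2 makes it possible to search for a suitable finite set, and the proof of Theorem 5.1 shows that the search succeeds. The other claims are direct reductions. Appendix B.2 gives the full proof. ∎

Appendix C.4 of [3] gives a program with unbounded weights for which every finite exhaustive set has upper bound $\infty$. It has weight $2^n$ with probability at most $2^{-n(n-1)/2}$. Its weight is therefore square integrable, and Theorem 5.3 applies.

## 6 The Number of Interval Traces

### 6.1 An Upper Bound

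A *Pfaffian chain* of order $q$ on $\mathbb R^d$ is a list of analytic functions $g_1,\dots,g_q$ in which each partial derivative of $g_i$ is a polynomial in $x,g_1,\dots,g_i$. Polynomials in $x$ and such a chain are *Pfaffian functions*. We call a primitive **tame** if its graph is a coordinate projection of the common zero set of finitely many Pfaffian functions.

Every semialgebraic function is tame, continuous or not, and needs only polynomials. Indeed, $g>0$ is expressed by $\exists z.\ gz^2=1$, conjunction by a sum of squares, and disjunction by a product. The functions $\exp$, $\log$, $\arctan$, and the normal density, distribution function and quantile are also tame, when extended by $0$ outside their domains.

The **size** of a terminating run is its number of reduction steps plus $\sum_{W\in\Xi}\log_2\max(1,W(s))$. Two quantities describe a program.

- $\theta(m)=\int\mathsf{wt}\cdot[\text{size}>m]\,d\mu$ is the weight carried by large runs. It tends to $0$ whenever $Z<\infty$.
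- $r(m)\le m$ is the largest number of executed non-semialgebraic operations on which a single principal expression depends, among runs of size at most $m$.

**Theorem 6.1 (Quantitative completeness).** *For every finite set of tame primitives there is a constant $c$ with the following property. Let $P$ be any program over these primitives, with arbitrary real literals. Let $m\ge1$ be an integer and $0<\epsilon\le1/2$. Then there is a compatible set $\mathcal T$ of cubes, accepted under the range enclosure, such that*
$$|\mathcal T|\le\exp\!\Big(c\,m\,\big(m+r(m)^2+\log(1/\epsilon)\big)\Big)$$
*and:*

1. *$\mathsf{upperBd}^{\mathcal T}(I)-\mathsf{lowerBd}^{\mathcal T}(I)\le\epsilon$ for every interval $I$;*
2. *the uncovered runs of size at most $m$ have measure at most $\epsilon2^{-m}$.*

*Consequently, for every interval $I$,*
$$\mathsf{lowerBd}^{\mathcal T}(I)\le[\![P]\!](I)\le\mathsf{lowerBd}^{\mathcal T}(I)+2\epsilon+\theta(m).$$

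*Proof sketch.* A run of $m$ steps can compute discontinuous functions, or functions with doubly exponential derivatives, so Lipschitz estimates do not suffice. We instead bound the number of connected components of the sublevel sets of its expressions. A set with few components in every axis-parallel section cuts only a small fraction of a grid. We discard the cubes cut by a constraint or by one of many levels of a score, and keep the rest. Appendix C gives the full proof. ∎

**Corollary 6.2.** *Suppose the primitives are tame and $\theta(m)$ decays exponentially. For the range enclosure, $\exp(O(\log^3(1/\epsilon)))$ traces give a lower bound within $\epsilon$ of $[\![P]\!](I)$ for all intervals $I$. If $r$ is bounded, $\exp(O(\log^2(1/\epsilon)))$ traces suffice. The same counts make both bounds in (4) $\epsilon$-tight if, in addition, $P$ is AST, $\|\mathsf{wt}\|_p\le M$ for some $p>1$, and $\mu(\text{size}>m)$ decays exponentially.*

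*Proof.* Apply Theorem 6.1 with $m$ a sufficiently large multiple of $\log(1/\epsilon)$ and with $\epsilon/4$ in place of $\epsilon$. For the last claim use $\rho\le2^{-m}+\mu(\text{size}>m)$. ∎

**Example 6.3.** For continuous primitives and expressions without repeated variables, the natural and range enclosures coincide [16]. This is the case for the pedestrian of [3, Example 1.1], whose steps have independent uniform lengths. Here $r\le1$, a walk of $j$ steps has size $O(j+1)$, and its weight is at most $Ke^{-\text{distance}}$ for a constant $K$. Walks of at least $j$ steps thus carry weight at most $K(1-1/e)^j$. Hence $\exp(O(\log^2(1/\epsilon)))$ traces of the unmodified semantics determine its denotation within $\epsilon$ on all intervals, although its expected running time is infinite.

### 6.2 A Matching Lower Bound

Let $G$ be the program

```
letrec add x = x ⊕ add (x + sample) in score(exp(−(add 0)))
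```

It is AST, has weights at most $1$ and exponentially decaying run sizes, and has $r\le1$. It satisfies Assumption 1, and its primitives lie in the class shown to satisfy Assumption 2 in [3, Appendix C.3].

**Theorem 6.4 (Optimality).** *For any enclosure, a compatible set $\mathcal T$ with $\mathsf{lowerBd}^{\mathcal T}(\mathbb R)\ge[\![G]\!](\mathbb R)-\epsilon$ has $\exp(\Omega(\log^2(1/\epsilon)))$ members.*

*Proof.* Suppose $\mathcal T$ has $N$ members, with $1\le N<\infty$. We may ignore those that are not accepted. Define the *loss* of a run as its weight minus $\ell_{\mathbb R}(t)$ if it is covered by $t\in\mathcal T$, and as its weight if it is uncovered. The loss is well defined almost everywhere, is nonnegative, and has integral at most $\epsilon$.

For $n\ge1$, let $R_n$ be the set of runs that add exactly $n$ samples. It has measure $2^{-n-1}$. On it the weight is $e^{-y}$, where $y\le n$ is the sum of these samples. The cover of an accepted trace is contained in $R_n$ or disjoint from it.

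Consider $t\in\mathcal T$ of positive volume with cover in $R_n$, and let $y^*$ be the maximum of $y$ on $t$. The loss on $t$ is at least
$$e^{-y}-e^{-y^*}\ge e^{-n}(y^*-y).$$
One of the $n$ sides belonging to the summands has length at least $\operatorname{vol}(t)^{1/n}$. So the mean loss on $t$ is at least $\frac12e^{-n}\operatorname{vol}(t)^{1/n}$.

Put $v=2^{-n-2}/N$. Traces of volume below $v$ cover at most half of $R_n$. The rest consists of larger traces and of uncovered runs, where the loss is at least $e^{-n}$. Therefore
$$\epsilon\ge2^{-n-2}\cdot\tfrac12e^{-n}v^{1/n}\ge\tfrac1{64}(2e)^{-n}N^{-1/n}.$$
With $L=\log(1/(64\epsilon))$, this reads $\log N\ge n\,(L-n\log(2e))$. For small $\epsilon$, take $n=\lfloor L/(2\log(2e))\rfloor$ to obtain
$$\log N\ge\frac{L^2}{4\log(2e)}-\frac L2.\qquad∎$$

## 7 Related Work

**Interval traces.** Beutner and Ong [2] introduced interval traces to bound termination probabilities. The weighted semantics, its soundness and the notion of completeness are due to Beutner, Ong and Zaiser [3]. To our knowledge, theirs is the strongest previous completeness theorem for this semantics, and neither a characterisation nor a rate was known.

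**Other guaranteed bounds.** Batz et al. [1] replace integrals in weakest pre-expectations by Riemann sums. For imperative programs with hard conditioning and, for example, polynomial arithmetic, they prove convergence from both sides without loops and from below with loops. Their sums use exact infima and suprema, as our range enclosure does. Wang et al. [19] synthesise polynomial bounds, including for programs with unbounded weights. Wu et al. [21] discretise certain higher-order programs without arithmetic exactly.

**Residual mass.** Bounding unexplored runs by their probability goes back to Sankaranarayanan et al. [17]. Zaiser et al. [22] prove convergence of such bounds for discrete programs. Boreale and Collodi [4] obtain convergent bounds, expressed as finite-horizon expectations, for scores in $[0,1]$. Inequality (4) combines this idea with Hölder's inequality. The reduction for Theorem 5.3(3) is of the kind used by Kaminski and Katoen [11].

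**Semantics of real computation.** Domain-theoretic models of statistical languages also approximate reals by intervals [5, 9]. The usual interval domain identifies a decreasing sequence with its intersection. Germs instead follow the standard ideal completion, which retains the leaks. Null zero sets of analytic functions are a familiar tool in the study of differentiability of programs [10, 15].

**Geometric complexity.** Section 6 rests on Khovanskii's bounds [7, 13] and on a grid argument in the style of Vitushkin (see [6]). Goldberg and Jerrum [8] and Karpinski and Macintyre [12] applied component bounds to computations of bounded length in order to estimate VC dimension.

## 8 Conclusion

The germ semantics gives the exact limits of interval trace bounds, and so characterises the programs for which they are complete. For analytic programs that terminate almost surely, folding constant expressions always restores completeness. With exponential tails and boundedly many transcendental operations per expression, the worst-case number of traces is $\exp(\Theta(\log^2(1/\epsilon)))$. A method that is polynomial in $1/\epsilon$ on this class must therefore do more than list boxes of samples with a constant weight bound on each.

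## A Supplementary Material for Section 4

### A.1 Proof of Theorem 4.3

Clearly (2) implies (1).

**(1) implies (3).** By Theorem 4.2, $\ell_I=u_I$ almost everywhere for each interval $I$. Taking $I=\mathbb R$ shows that almost every run is resolved and has a thin weight germ.

Suppose a resolved run has positive weight and a value germ that is not thin. Some rational $q$ lies in the interior of the core, and $\ell_I=0<u_I$ for $I=(-\infty,q]$. Since there are countably many $q$, such runs form a null set.

Finally, a run outside $X$ with positive weight and value $x$ has $\ell_{[x,x]}=0<u_{[x,x]}$. Hence $\nu(\{x\})=0$.

**(3) implies (2).** Fix $\epsilon>0$. Since $\nu$ is finite and has no atoms, its distribution function is uniformly continuous. Choose $\delta>0$ with $\nu([x-\delta,x+\delta])\le\epsilon$ for all $x$.

Let $X_k$ be the set of terminating runs for which $\mathsf{val}[Q_k(\omega)]$ is a point. Then $X_k\uparrow X$, so we can fix $k$ with $\int_{X\setminus X_k}\mathsf{wt}\,d\mu\le\epsilon$.

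Consider the accepted cubes $Q$ of level at least $k$ such that $\mathsf{wt}[Q]$ has width at most $\epsilon$, and either $\min\mathsf{wt}[Q]=0$ or $\mathsf{val}[Q]$ has width at most $\delta$. They cover almost every run. Let $\mathcal T$ consist of the maximal ones.

Let $I$ be any interval, and sum inequality (2) of Section 2.3 over $\mathcal T$, weighted by volume. The first terms contribute at most $\epsilon$. If the second term is nonzero for $Q$, then $\mathsf{val}[Q]$ is not a point, has width at most $\delta$, and contains a finite endpoint of $I$. Every run covered by $Q$ therefore lies outside $X_k$, has a value within $\delta$ of that endpoint, and has weight at least $\min\mathsf{wt}[Q]$. These terms contribute at most $\int_{X\setminus X_k}\mathsf{wt}\,d\mu+2\epsilon$. The two bounds thus differ by at most $4\epsilon$, independently of $I$. ∎

### A.2 Proof of Corollary 4.6

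For each primitive of $P$, fix boxes witnessing boxwise continuity. Let $E$ be the countable set containing $0$, the finite endpoints of $I$, and the finite endpoints of all sides of these boxes.

By the two assumptions, each subexpression $C$ of a principal expression denotes an interval separable function of the samples. For $e\in E$, almost every point of $C^{-1}(e)$ is therefore interior to a box on which $C\equiv e$. So, on almost every run, each such $C$ satisfies
$$C(s)\in E\ \Longrightarrow\ C\text{ is constant near }s.\tag{5}$$

Fix such a run. We show by induction on $C$ that, for large $k$, the function $C$ is continuous on $Q_k$ and $C^{\mathbb I}(Q_k)=C(Q_k)$. This is clear for variables and literals.

Let $C=f(C_1,\dots,C_l)$, and choose a continuity box $B=\prod_iB_i$ of $f$ containing $(C_i(s))_i$. If $C_i(s)$ is interior to $B_i$, then $C_i(Q_k)\subseteq B_i$ for large $k$ by continuity. Otherwise $C_i(s)\in E$, and (5) gives the same inclusion. Thus $C$ is continuous on $Q_k$. The $C_i$ have disjoint variables, so their joint image is $\prod_iC_i(Q_k)$. The image of this box under $f$ is a compact interval, equal to both $C(Q_k)$ and $C^{\mathbb I}(Q_k)$.

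The germs of the principal expressions are therefore thin, and by (5) they are exact when their core is in $E$. Since $E$ contains $0$, the run is resolved. Its weight germ is thin by Lemma 3.1. Since $E$ contains the finite endpoints of $I$, its value germ lies in $I$ if it meets $I$. Hence $\ell_I=u_I$, and Theorems 4.2 and 4.3 finish the proof. ∎

## B Supplementary Material for Section 5

### B.1 Proof of Lemma 5.2

Let $y_1,\dots,y_d$ list all subexpressions of $C$, with $y_1=C$. For each subexpression $f(C_1,\dots,C_l)$, include also the expressions $g_i(C_1,\dots,C_l)$ associated with $f$. By the chain rule and induction, we can compute rational polynomials $p_{ij}$ with $\partial_jy_i=p_{ij}(y)$ on $\operatorname{dom}C$.

Define derivations $\mathcal D_j=\sum_ip_{ij}\,\partial/\partial Y_i$ of $\mathbb Q[Y_1,\dots,Y_d]$. They satisfy $(\mathcal D_jg)(y)=\partial_j(g(y))$. Let $J_e$ be the ideal generated by the polynomials $\mathcal D_{j_1}\cdots\mathcal D_{j_i}Y_1$ with $1\le i\le e$. By Hilbert's basis theorem, $J_e=J_{e+1}$ for some $e\ge1$, and Gröbner bases allow us to find such an $e$. The Leibniz rule gives $\mathcal D_jJ_e\subseteq J_{e+1}=J_e$. Hence $J_e$ contains all iterated derivatives of $Y_1$ of positive order.

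Use the oracle to test whether the finitely many generators of $J_e$ vanish at $y(z)$, where $z$ is the centre of the cube. If $C$ is constant on the cube, they do. Conversely, if they do, every derivative of $C$ of positive order vanishes at $z$. Since $C$ is analytic on a neighbourhood of the cube, it is constant on the cube. ∎

### B.2 Proof of Theorem 5.3

**(1)** Call a cube $Q$ *certified* if there is a path of the same length such that:

- $Q$ is safe for all its principal expressions;
- for each constraint $C\bowtie0$, either $C$ is constant on $Q$ and satisfies it, or all of $C^{\mathbb I}(Q)$ satisfies it strictly;
- either $V$ is constant on $Q$, or $V^{\mathbb I}(Q)$ contains no endpoint of $I$.

We use two standard facts of computable analysis [20]. Inclusion of a computable compact box in a computably enumerable open set is semidecidable. The extrema of a computable function on such a box within its domain are uniformly computable.

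By induction on expressions, safety is semidecidable, and on safe cubes the endpoints of $C^{\mathbb I}(Q)$ are computable. With the oracle, constancy is decidable by Lemma 5.2. A constant can be compared with a rational by a zero test followed by approximation. Thus certification is semidecidable. A certified cube is accepted, and $\ell_I(Q)$ and $u_I(Q)$ can be computed to any precision.

Search in parallel through all finite compatible sets of cubes for one whose members are certified and whose bounds in (4) differ by less than $\epsilon$. This property is semidecidable.

To see that the search ends, apply the proof of Theorem 5.1 with $U=I$. For almost every run and all large $k$, the cube $Q_k(\omega)$ is certified and satisfies $u_I(Q_k)-\ell_I(Q_k)\le\epsilon/2$. The maximal cubes with these two properties are compatible and have total volume $1$. A finite subset has $M\rho^{1-1/p}<\epsilon/2$, and this subset meets the requirement.

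**(2)** For an instance $C$ of the zero problem, the program $\mathsf{if}(C\times C,0,1)$ has weight $1$. Its denotation at $[0,0]$ is $1$ if $C=0$, and $0$ otherwise.

**(3)** Given a counter machine, form a program that draws $k\ge1$ with probability $2^{-k}$ and simulates $k$ steps. It scores $2^k+1$ if the machine halts at exactly step $k$, and $1$ otherwise. The program is AST and $\|\mathsf{wt}\|_1\le2$. Its normalising constant is $2$ if the machine halts and $1$ if it does not. ∎

## C Supplementary Material for Section 6

### C.1 Counting Components

We use the following consequence of Khovanskii's bound [13; 7, Section 3]. Consider finitely many Pfaffian functions on $\mathbb R^d$ with a common chain of order $q$, where all polynomials defining the functions and the chain have degree at most $\beta\ge1$. Their common zero set has at most
$$2^{q(q-1)/2+1}(3\beta)^d(4d\beta)^q\tag{6}$$
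connected components, regardless of the coefficients. Below, a *flat* is a subset of $\mathbb R^n$ obtained by fixing some of the coordinates, possibly none.

**Lemma C.1.** *There is a constant $c_1$, depending only on the finite set of tame primitives, with the following property. Let $C$ be a principal expression of a run of size at most $m$. For every flat $L$, every $y\in\mathbb R$ and every ${\bowtie}\in\{<,\le,>,\ge\}$, the set $\{s\in[0,1]^n\cap L:C(s)\bowtie y\}$ has at most $B=2^{c_1(m+r(m)^2)}$ components.*

*Proof.* We have $n\le m$, and $C$ is computed by at most $m$ executed primitive applications, whose results may be shared. Give each application its own copy of the variables and equations that define its graph. Use linear equations to identify its inputs with samples, literals or earlier outputs, and to describe $L$. Add $s_i(1-s_i)=z_i^2$ for the unit cube. If $v$ is the output, express the comparison by $\pm(v-y)=z^2$ or $\pm(v-y)z^2=1$.

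The system has $d=O(m)$ variables and bounded degrees. Concatenating the chains gives a chain of order $q=O(r(m))$. Since $q\log d\le q^2+\log^2d$, the bound (6) is $2^{O(m+r(m)^2)}$. The set in question is a projection of the solution set, and projection does not increase the number of components. ∎

### C.2 Counting Cut Cubes

A set $A\subseteq[0,1]^n$ *cuts* a cube, or a face of a cube, if that cube or face meets both $A$ and its complement.

**Lemma C.2.** *Suppose that $A$ and $[0,1]^n\setminus A$ each meet every flat in at most $B$ components. Then the grid cubes of side $h=2^{-k}$ cut by $A$ have total volume at most $4B\,5^nh$.*

*Proof.* Each cut cube has a minimal cut face $F$, of some dimension $j\ge1$. We count the minimal cut faces of dimension $j$ in a fixed $j$-dimensional grid flat $L$.

If $j=1$, the segment $L\cap[0,1]^n$ is divided into at most $2B$ connected parts, with fewer than $2B$ dividing points. Every cut edge contains a dividing point, and each point lies in at most two edges of $L$. This gives at most $4B$ faces.

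If $j\ge2$, no facet of $F$ is cut. Any two facets meet each other or meet a common third. So the relative boundary of $F$ lies entirely in $A$ or entirely in its complement. Take a component of the other set within $L$ that meets $F$. It avoids this boundary, and so lies in the relative interior of $F$. Different faces give different components, so there are at most $2B$ faces.

There are $\binom nj(h^{-1}+1)^{n-j}$ grid flats of dimension $j$, and each $j$-face belongs to at most $2^{n-j}$ cubes. The number of cut cubes is therefore at most
$$4B\sum_{j=1}^n\binom nj(4/h)^{n-j}\le4B\,5^nh^{1-n}.\qquad∎$$

### C.3 Proof of Theorem 6.1

**Step 1: choosing the grid.** Let $\Pi$ be the set of paths followed by runs of size at most $m$. Each is determined by at most $m$ branch choices, and no such sequence of choices is a proper prefix of another. Hence $|\Pi|\le2^m$. Each path has at most $m$ samples, constraints and scores. Put
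$$\kappa=\epsilon\,2^{-m-1},\qquad\eta=\kappa/(3m).$$
By continuity of measure, there is $\delta>0$ such that the runs along $\Pi$ having a guard with value in $(0,\delta]$ have measure at most $\kappa$.

The *test sets* of a path are the following subsets of its cube $[0,1]^n$:

- $\{C\le0\}$, $\{C>\delta\}$ and $\{W\ge0\}$, for its constraints $C\le0$, $C>0$ and $W\ge0$ respectively;
- $\{W\le i\eta\}$, for each score $W$ and each integer $0\le i\le\lceil2^m/\eta\rceil$.

There are at most $J=m+m(2^m/\eta+2)$ of them. Take $B$ from Lemma C.1, and let $h$ be the largest power of two with
$$2^m(J+2)\cdot4B\,5^mh\le\kappa.\tag{7}$$
Then $\log(1/h)=O(m+r(m)^2+\log(1/\epsilon))$, with a constant depending only on the primitives. In particular, $h$ does not depend on $\delta$.

**Step 2: selecting cubes.** A *witness* is the prefix consumed by a run of size at most $m$ that has no guard value in $(0,\delta]$. Let $\mathcal T$ consist of the cubes of side $h$ that contain a witness and are cut by no test set of its path.

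A witness lies in all test sets of the first kind, and hence so does its cube. The ranges of the constrained expressions therefore lie in $(-\infty,0]$, $[\delta,\infty)$ or $[0,\infty)$, as appropriate, so the cube is accepted. By Lemma 3.3, $\mathcal T$ is compatible. Its members have volume at least $h^m$, so $|\mathcal T|\le h^{-m}$, which is the stated bound.

An uncovered run of size at most $m$ has a guard value in $(0,\delta]$ or lies in a cube cut by a test set of its path. By Lemmas C.1 and C.2 and (7), these runs have measure at most $2\kappa=\epsilon2^{-m}$. This proves claim (2).

**Step 3: bounding weights.** Let $Q\in\mathcal T$ have witness $s$. Then $\prod_{W\in\Xi}\max(1,W(s))\le2^m$. In particular $\min\mathsf{wt}[Q]\le2^m$, and $W(s)\le2^m$ for each score. Since no test set cuts $Q$, each $W[Q]$ has width at most $\eta$. Telescoping the product gives
$$\operatorname{width}(\mathsf{wt}[Q])\le m\eta\prod_{W\in\Xi}\big(\max(1,W(s))+\eta\big)\le m\eta(1+\eta)^m2^m\le\epsilon/2.$$

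**Step 4: handling the query.** Let $I=[a,b]$, and suppose $\mathsf{val}[Q]$ meets both $I$ and its complement. Then
$$\inf_QV<a\le\sup_QV\qquad\text{or}\qquad\inf_QV\le b<\sup_QV.$$
As $\mathcal T$ is finite, there is a single $a'<a$ such that every cube of the first kind is cut by the set $\{V\le a'\}$ of its path. Likewise, a single $b'>b$ serves for the second kind. By Lemmas C.1 and C.2 and (7), these cubes have total volume at most $\kappa$. Inequality (2) of Section 2.3 now gives
$$\mathsf{upperBd}^{\mathcal T}(I)-\mathsf{lowerBd}^{\mathcal T}(I)\le\epsilon/2+2^m\kappa=\epsilon,$$
which is claim (1).

Finally, the covered runs contribute at most $\mathsf{upperBd}^{\mathcal T}(I)$ to $[\![P]\!](I)$. The uncovered runs of size at most $m$ each have weight at most $2^m$, so they contribute at most $\epsilon$. The remaining runs contribute at most $\theta(m)$. Together with soundness and claim (1), this proves the last assertion. ∎
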